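# Well-Posed Local Formulations of Stochastic NCP and Their Distance from the Expected Value Formulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic formulations of strongly monotone stochastic nonlinear complementarity problems (SNCP) in at least two variables, with smooth Lipschitz data and bounded noise on an atomless or finite uniform sample space. We consider every formulation that is exact without noise, depends only on the distribution of the data, is determined locally, and has a solution that moves continuously over the problems of condition number below $\kappa$. We prove that its solution satisfies the expected value problem up to a residual $O(B/\kappa)$. For formulations defined only on gradient mappings, the residual is $O(\sigma/\sqrt\kappa+B/\kappa)$. Here $\sigma$ and $B$ are the $L^2$ and $L^\infty$ norms of the random mapping at the solution. The constants are absolute, and both bounds are sharp up to constants for every bounded noise distribution. When $\kappa$ is unrestricted, the expected value formulation is the only formulation with these properties.

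**Key words.** Stochastic complementarity problem, expected residual minimization, expected value formulation, well-posedness, error bound, stochastic MPEC.

**2020 Mathematics Subject Classification.** 90C33, 90C15, 90C31.

## 1 Introduction

The stochastic nonlinear complementarity problem asks for a vector $x\in\Re^n$ with

$$x\ge0,\quad F(x,\omega)\ge0,\quad x^TF(x,\omega)=0\qquad\text{a.s.}\tag{1.1}$$

Such a vector rarely exists, so (1.1) must be replaced by a deterministic problem. The expected value (EV) formulation [6] solves NCP$(f)$, where $f(x):=\mathbb E[F(x,\omega)]$. The expected residual minimization (ERM) formulation [3, 4] solves

$$\min_{x\ge0}\ \theta(x):=\sum_{i=1}^n\mathbb E\big[\phi(x_i,F_i(x,\omega))\big].\tag{1.2}$$

Here $\phi\ge0$ is a restricted NCP function: for $a\ge0$, it vanishes at $(a,b)$ exactly when $b\ge0$ and $ab=0$. Other formulations use recourse [9] or a worst-case residual [13].

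Lin, Chen and Fukushima [8] treated (1.2) for nonlinear $F$. With $t_+:=\max(t,0)$, they introduced

$$\phi_1=(ab)_++(-b)_+,\qquad\phi_2=(ab)_+^2+(-b)_+^2,\qquad\phi_3=a^2b^2+(-b)_+^2 .$$

Under monotonicity assumptions on $f$, these functions give bounded level sets and bounds on the distance to the EV solution. The squared min and Fischer–Burmeister functions, $\phi_{\min}$ and $\phi_{\rm FB}$, lack these properties.

Bounded level sets give existence of a solution. A strongly monotone deterministic NCP also has uniqueness and continuous dependence on the data. Can a better residual, or a different model, keep all three properties while responding to the dispersion of $F$? We answer this for formulations that are exact without noise, depend only on the distribution, and are local in the sense of Section 2. For $n\ge2$ and the data described there, the contributions are as follows.

- We bound the EV residual of any such formulation that is well posed at condition number $\kappa$. The bound is $O(B/\kappa)$ for general mappings and $O(\sigma/\sqrt\kappa+B/\kappa)$ for gradient mappings. The constants depend neither on $n$ nor on the number of scenarios, and mean–deviation formulations attain both orders.

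- We deduce that EV is the only such formulation that is well posed at all condition numbers. In particular, no continuous restricted NCP function makes ERM well posed at all condition numbers.

- We show that EV is also the only such lower-level formulation for which a basic class of stochastic mathematical programs with equilibrium constraints (SMPEC) is always solvable.

The closest earlier result known to us is due to Boudou, Le Bars, Gupta and Bellet [2, Theorem 1]. In dimension at least two, they show that a function of finitely many gradients which preserves monotonicity for all convex objectives must be positively affine. They need no symmetry or exactness assumption. Under these two assumptions we go further in three ways. A formulation need not be an aggregation formula, it need not produce a monotone operator, and we obtain sharp estimates at each finite condition number.

Exact rigidity results of this type go back to Roberts' theorem in mechanism design [11]; see also [10]. Lemma 3.2 below is a quantitative analogue of his positive association of differences. Lemma 3.5 adapts ideas used to decompose mean-zero functions by Kwapień [7], Rubin and Sellke [12], and Figiel and Kalton [5]. We prove the versions that we need.

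## 2 Well-Posed Local Formulations

The probability space $\Omega$ is either atomless or finite with equal probabilities. The first case carries all distributions on Euclidean spaces, and the second is the setting of sample average approximation. Relations between random variables hold almost surely. We write $|\cdot|$ for the Euclidean norm and its operator norm, and $\|b\|_p$ for the $L^p$ norm of $|b|$. All random vectors are bounded. The coordinate vectors are $e_i$, their sum is $\mathbf 1$, and $\mathrm{id}$ is the identity mapping.

We consider mappings $F:\Re^n\times\Omega\to\Re^n$ that are measurable in $\omega$ and $C^\infty$ in $x$, and we write $F(x)$ for the random vector $F(x,\cdot)$. Put

$$L(F):=\operatorname*{ess\,sup}_\omega\ \sup_x|\nabla F(x,\omega)|,\qquad \mu(F):=\operatorname*{ess\,inf}_\omega\ \inf_{x,\,|d|=1}d^T\nabla F(x,\omega)d .$$

We require the norm $\|F(0)\|_\infty+L(F)$ to be finite, and convergence of mappings refers to this norm. For $1<\kappa\le\infty$, let

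$$\mathcal M_\kappa:=\{F\mid\mu(F)>0,\ L(F)<\kappa\mu(F)\},\qquad\mathcal G_\kappa:=\{F\in\mathcal M_\kappa\mid\nabla F\text{ is symmetric}\}.$$

The symbol $\mathcal C$ denotes either class. The function $L$ is convex, $\mu$ is concave, and $|\mu(F)-\mu(G)|\le L(F-G)$. Hence $\mathcal C$ is convex, and it is open among all mappings or all gradient mappings, respectively.

**Definition 2.1** *A formulation on $\mathcal C$ is a map $s:\mathcal C\to\Re^n_+$ such that*

(1) *$s(F)$ solves NCP$(F)$ whenever $F$ does not depend on $\omega$;*

(2) *$s(\mathrm{id}+q)=s(\mathrm{id}+q')$ whenever the random vectors $q$ and $q'$ have the same distribution.*

*It is well posed if $t\mapsto s((1-t)F+tG)$ is continuous on $[0,1]$ for all $F,G\in\mathcal C$.*

**Definition 2.2** *A formulation $s$ is locally determined at $F$ if, for every sufficiently small open ball $U$ centered at $s(F)$,*

$$G\in\mathcal C,\quad G=F\text{ on }U,\quad s(G)\in U\quad\Longrightarrow\quad s(G)=s(F).$$

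*It is local if each $F\in\mathcal C$ is a limit of mappings $F^k\in\mathcal C$ at which $s$ is locally determined and for which $s(F^k)\to s(F)$.*

Thus $s$ is local if it is locally determined everywhere. It is also local if it is continuous in norm and locally determined on a dense set.

**Proposition 2.1** *Suppose that, for each $F\in\mathcal C$, a formulation $s$ returns the unique minimizer on $\Re^n_+$ of $\Theta(x,F(x))$, where $\Theta$ is an arbitrary functional. Then $s$ is local. If, in addition, $\Theta$ is finite and continuous on $\Re^n_+\times L^\infty$ and $s$ is bounded on each segment of $\mathcal C$, then $s$ is well posed.*

**Proof.** Let $G=F$ on a ball containing $x=s(F)$ and $y=s(G)$. Then

$$\Theta(y,F(y))=\Theta(y,G(y))\le\Theta(x,G(x))=\Theta(x,F(x)),$$

so $y=x$. Under the additional assumptions, $s$ is bounded and has a closed graph along each segment. It is therefore continuous there. ■

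The same argument gives locality when ties are broken by a fixed order on $\Re^n$. Locality also holds if $s$ always returns an isolated local minimizer, or an isolated stationary point, of such an objective.

## 3 Distance from the EV Formulation for SNCP

For $x\in\Re^n_+$ and a random vector $b$, define the EV residual

$$r(x,b):=\Big(\sum_{i:\,x_i>0}(\mathbb Eb_i)^2+\sum_{i:\,x_i=0}(-\mathbb Eb_i)_+^2\Big)^{1/2}.$$

Call a unit vector $d$ *inward* at $x$ if $x+td>0$ for some $t>0$. Inward vectors are dense among the unit vectors of the tangent cone of $\Re^n_+$ at $x$. Therefore

$$r(x,b)=\sup\{(-\mathbb E[d^Tb])_+\mid d\text{ is inward at }x\}.\tag{3.1}$$

If $x^*$ solves NCP$(f)$, then $\mu(F)|x-x^*|^2\le f(x)^T(x-x^*)$. It follows that

$$|x-x^*|\le r(x,F(x))/\mu(F).\tag{3.2}$$

**Theorem 3.1** *Let $n\ge2$ and $1<\kappa<\infty$. Let $s$ be a well-posed local formulation on $\mathcal C$, let $F\in\mathcal C$, and put $x=s(F)$.*

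(1) *If $\mathcal C=\mathcal M_\kappa$, then*

$$r(x,F(x))\le1600\,\frac{\|F(x)\|_\infty}{\kappa}.$$

(2) *If $\mathcal C=\mathcal G_\kappa$, then, with an absolute constant $C$,*

$$r(x,F(x))\le C\Big(\frac{\|F(x)\|_2}{\sqrt\kappa}+\frac{\|F(x)\|_\infty}{\kappa}\Big).$$

The constants are large and have not been optimized. The assumptions of the theorem are in force in Sections 3.1–3.3.

### 3.1 Reduction to Values at the Solution

We first show that $s$ cannot use any information about $F$ beyond its value at the solution.

**Lemma 3.1** *If $F,G\in\mathcal C$, $s(F)=x$ and $G(x)=F(x)$, then $s(G)=x$.*

**Proof.** Put $F_t:=(1-t)F+tG$. Suppose first that $s$ is locally determined at $F$ and that $G=F$ near $x$. For a small ball $U$ about $x$, the continuous path $s(F_t)$ starts at $x$ and avoids $U\setminus\{x\}$. It is therefore constant.

For the general case, fix a smooth function $\chi$ that equals $1$ for $|z|\le1/2$ and $0$ for $|z|\ge1$. Put $\chi_h(z):=\chi((z-x)/h)$. If $\mathcal C=\mathcal M_\kappa$, define $P_hD:=\chi_hD$. If $\mathcal C=\mathcal G_\kappa$, define $P_hD:=\nabla(\chi_hp)$, where $p$ is the potential of $D$ that vanishes at $x$.

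In either case $P_h$ is a bounded linear operator. The mapping $P_hD$ equals $D$ for $|z-x|<h/2$ and vanishes for $|z-x|>h$. If $D(x)=0$, then $|D|\le L(D)h$ on the support of $\chi_h$, and in the gradient case $|p|\le L(D)h^2/2$ there. The product rule then gives

$$L(P_hD)\le c_0L(D),$$

with $c_0$ independent of $h$.

By compactness of the segment, there is $\eta>0$ such that $F_t+E\in\mathcal C$ whenever $t\in[0,1]$ and $L(E)<\eta$. Here $E$ is a gradient mapping in the gradient case. By treating short pieces of the segment in succession, we may assume that $c_0L(F-G)<\eta$.

Suppose that $y:=s(G)\ne x$, and take $h:=|y-x|/2$. Then $G+P_h(F-G)\in\mathcal C$. Choose $F^k\to F$ and $G^k\to G$ as in Definition 2.2. For large $k$, the mapping

$$H^k:=G^k+P_h(F^k-G^k)$$

belongs to $\mathcal C$, equals $F^k$ near $s(F^k)$, and equals $G^k$ near $s(G^k)$. The first paragraph gives $s(F^k)=s(H^k)=s(G^k)$. Passing to the limit yields $x=y$, a contradiction. ■

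Define $Z:=\{(x,b)\mid s(\mathrm{id}-x+b)=x\}$. By Lemma 3.1,

$$s(F)=x\quad\Longleftrightarrow\quad(x,F(x))\in Z.\tag{3.3}$$

By Definition 2.1, $(y,0)\in Z$ for every $y\ge0$, and membership of $(x,b)$ in $Z$ depends on $b$ only through its distribution.

**Lemma 3.2** *Let $(x,b),(x+td,c)\in Z$, where $t>0$ and $|d|=1$. Put $v:=c-b$.*

(1) *If $\mathcal C=\mathcal M_\kappa$, then $\operatorname{ess\,inf}d^Tv\le\|v\|_\infty/\kappa$.*

(2) *If $\mathcal C=\mathcal G_\kappa$, then $\operatorname{ess\,inf}\,(d^Tv-|v|^2/\Lambda)\le\Lambda/\kappa$ for every $\Lambda>0$.*

**Proof.** Put $\alpha:=d^Tv$. Let $m$ be the essential infimum in question, and suppose that it exceeds the stated bound.

In case (1), put $p:=v-\alpha d$ and $M:=\alpha I+pd^T-dp^T$. The symmetric part of $M$ is $\alpha I$, and $|M|=|v|$.

In case (2), we have $\alpha-m\ge|v|^2/\Lambda>0$. Put

$$M:=mI+\frac{(v-md)(v-md)^T}{\alpha-m}.\tag{3.4}$$

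Its smallest eigenvalue is $m$, and its largest is $(|v|^2-m\alpha)/(\alpha-m)\le\Lambda$.

In both cases $Md=v$, and $A(z):=b+t^{-1}M(z-x)$ belongs to $\mathcal C$. Since $A(x)=b$ and $A(x+td)=c$, (3.3) gives two different values for $s(A)$. ■

Put $\varepsilon:=1/\kappa$ for $\mathcal M_\kappa$ and $\varepsilon:=2/\sqrt\kappa$ for $\mathcal G_\kappa$. Optimizing over $\Lambda$ in (2), we obtain in both cases

$$\operatorname{ess\,inf}d^Tv\le\varepsilon\|v\|_\infty.\tag{3.5}$$

**Lemma 3.3** *Let $\varepsilon\le1/21$. For each $y\ge0$ and each random vector $q$, there is $a\in\Re^n$ with $(y,q-a)\in Z$ and $|a|\le1.1\|q\|_\infty$.*

**Proof.** Put $x^k:=s(k(\mathrm{id}-y)+q)$ and $a^k:=k(y-x^k)$, so that $(x^k,q-a^k)\in Z$. If $a^k\ne0$, applying (3.5) to this pair and $(y,0)$ gives

$$|a^k|-\|q\|_\infty\le\varepsilon(|a^k|+\|q\|_\infty).$$

Thus $|a^k|\le1.1\|q\|_\infty$. Hence $x^k\to y$, and $a^k\to a$ along a subsequence.

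Let $z:=s(\mathrm{id}-y+q-a)$. If $z\ne y$, apply (3.5) to $(x^k,q-a^k)$ and $(z,z-y+q-a)$. In the limit we get $|z-y|\le\varepsilon|z-y|$, which is impossible. So $z=y$. ■

### 3.2 Cancellation of Symmetric Noise

Fix a partition of $\Omega$ into cells $A_1,\dots,A_N$ of probability $1/N$. If $\Omega$ is finite, the cells are its points. A *step variable* is constant on each cell, and we identify it with a vector in $\Re^N$.

For a permutation $\pi$ and a random vector $c$, let $c^\pi$ be a random vector whose conditional distribution on $A_k$ is that of $c$ on $A_{\pi(k)}$. It exists because the cells are either points or atomless, and it has the same distribution as $c$.

**Lemma 3.4** *Let $R,V,\delta$ be positive step variables with the following properties.*

(H1) *For each $y>0$ and each $q$ with $|q|\le2R$, there is $a\in\Re^n$ with $(y,q-a)\in Z$ and $|q-a|\le V$.*

(H2) *There are no $(y,c),(y+td,c')\in Z$ with $t>0$, $|d|=1$, $|c'-c|\le3V$ and $d^T(c'-c)\ge\delta$.*

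*Let $\zeta_1,\dots,\zeta_m$ be step variables and $\pi_1,\dots,\pi_m$ permutations such that*

$$\zeta_i^{\pi_i}=-\zeta_i,\qquad V^{\pi_i}\le2V,\qquad\sum_{i=1}^m|\zeta_i|+12m\delta\le R .$$

*Then there are no $(x,b)\in Z$ and inward $d$ at $x$ with $|b|\le V$ and*

$$d^Tb\le\zeta_1+\dots+\zeta_m-(12m-1)\delta .$$

**Proof.** Say that a random variable $\xi$ is *attained at* $(y,d)$ if $d$ is inward at $y$ and some $(y,c)\in Z$ satisfies $|c|\le V$ and $d^Tc\le\xi$.

*Step 1: $-\delta$ is nowhere attained.* Otherwise $(y,c)$ and $(y+td,0)$, with $y+td>0$, would contradict (H2).

*Step 2: splitting a direction.* Let $d=d_1+d_2$, where all three are unit vectors, and let $|\xi_1|,|\xi_2|\le R$. Suppose that $c$ attains $\xi_1+\xi_2-\delta$ at $(y,d)$, and let $y':=y+td>0$ with $t>0$. We claim that $\xi_i$ is attained at $(y',d_i)$ for at least one $i$.

Since $d_1^Td_2=-1/2$, the vector

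$$q:=(\xi_1+\xi_2)d+\tfrac13(\xi_1-\xi_2)(d_1-d_2)$$

satisfies $d_i^Tq=\xi_i$ and $|q|\le2R$. Take $a$ from (H1) at $y'$. If $d^Ta\le0$, then $d^T(q-a-c)\ge\delta$, contrary to (H2). Hence $d_i^Ta>0$ for some $i$. For this $i$ we have $d_i^T(q-a)\le\xi_i$, which proves the claim.

*Step 3: $\zeta_i-11\delta$ is nowhere attained.* Drop the index $i$, and suppose that $c$ attains $\zeta-11\delta$ at $(y,d)$. Since $n\ge2$, we can choose a plane containing $d$. Let $u_k$ be the rotation of $d$ through $60k$ degrees in this plane. Then $u_k=u_{k-1}+u_{k+1}$.

Steps 1 and 2, with $\xi_2=-\delta$, give the following rule. If $\xi$ is attained at $(z,u_k)$ and $|\xi+2\delta|\le R$, then $\xi+2\delta$ is attained at $(z+tu_k,u_{k\pm1})$, for either sign and any $t>0$ with $z+tu_k>0$.

Choose $t_0>0$ with $z_1:=y+t_0d>0$, and put

$$z_2:=z_1+tu_1,\quad z_3:=z_2+tu_2,\quad z_4:=z_3+tu_3,\quad z_5:=z_4+2tu_4 .$$

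For small $t\in(0,t_0/2)$ these points are positive, and $z_5=y+(t_0-2t)d$. Apply the rule five times, passing through

$$(z_1,u_1),\quad(z_2,u_2),\quad(z_3,u_3),\quad(z_4,u_4),\quad(z_5,u_3).$$

Since $u_3=-d$, the variable $\zeta-\delta$ is attained at $(z_5,-d)$. So some $(z_5,c')\in Z$ satisfies $|c'|\le V$ and $d^Tc'\ge\delta-\zeta$.

On the other hand, $(y,c^\pi)\in Z$, $|c^\pi|\le2V$ and $d^Tc^\pi\le-\zeta$. These two pairs contradict (H2).

*Step 4: summation.* By Step 2, if $\xi_1$ and $\xi_2$ are bounded by $R$ and nowhere attained, then $\xi_1+\xi_2-\delta$ is nowhere attained. Step 3 and induction now show that $\zeta_1+\dots+\zeta_j-(12j-1)\delta$ is nowhere attained for every $j\le m$. ■

We next construct suitable variables $\zeta_i$. A *pairing* is a vector in $\Re^N$ that is supported on disjoint pairs of indices and takes opposite values on each pair. If $\pi$ swaps the members of each pair of a pairing $\zeta$, then $\zeta^\pi=-\zeta$.

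**Lemma 3.5** (1) *A vector with zero sum and entries in $[-h,h]$ is a sum of two pairings with entries in $[-h,h]$.*

(2) *Let $\beta\ge0$ be a step variable, and let $w>0$ satisfy $w\ge\|\beta\|_2$. There is a step variable $W$ with*

$$\max(w,\beta)\le W\le\max(w,\|\beta\|_\infty),\qquad\mathbb E[W^2]\le19w^2,$$

*and with the following property. For any $h>0$, each mean-zero step variable $\psi$ with $|\psi|\le hW$ is a sum of four pairings bounded by $11hW$, whose swaps satisfy $W^\pi\le2W$.*

**Proof.** (1) Order the entries so that all partial sums $S_k$ lie in $[-h,h]$. This is achieved by following each nonzero partial sum with an entry of the opposite sign. In this order the vector equals $\sum_{k<N}S_k(e_k-e_{k+1})$. The odd and the even terms form the two pairings.

(2) Order the cells so that $\beta_1\ge\dots\ge\beta_N$. Let $I_0,\dots,I_J$ be the nonempty levels $I_j:=\{k\le N\mid2^j\le k<2^{j+1}\}$. On $I_j$, give $W$ the value

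$$W_j:=\max\Big(w,\ \max_{0\le i\le j}(2/3)^{j-i}\beta_{2^i}\Big).$$

The pointwise bounds on $W$ follow, and $W_{j+1}\le W_j\le\frac32W_{j+1}$. Moreover,

$$N\,\mathbb E[W^2]\le Nw^2+\sum_j2^j\sum_{i\le j}(4/9)^{j-i}\beta_{2^i}^2\le Nw^2+9\sum_i2^i\beta_{2^i}^2\le Nw^2+18\sum_k\beta_k^2 .$$

This proves the moment bound.

For $j<J$, let $S_j$ be the sum of $\psi$ over $I_0\cup\dots\cup I_j$, and put $n_j:=\min(|I_j|,|I_{j+1}|)$. If $n_j=2^j$, then

$$|S_j|\le h\sum_{i\le j}2^i(3/2)^{j-i}W_j\le4hn_jW_j .$$

Otherwise $j+1=J$ and $n_j=|I_J|$. The same bound then holds because $-S_j$ is the sum of $\psi$ over $I_J$.

Pair $n_j$ indices of $I_j$ with $n_j$ indices of $I_{j+1}$. Give the former the value $S_j/n_j$ and the latter the value $-S_j/n_j$. The even and the odd $j$ produce two pairings bounded by $6hW$. After subtracting them from $\psi$, the remainder has zero sum on each level and is bounded by $(1+4+6)hW$. Part (1), applied on each level, supplies the other two pairings. Every pair lies in one level or in adjacent levels, so $W^\pi\le\frac32W$. ■

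### 3.3 Error Bounds

**Proof of Theorem 3.1.** Fix $(x,b)\in Z$ and an inward vector $d$ at $x$. We may assume that $B:=\|b\|_\infty>0$. Given a partition, let $\xi$ and $\beta$ be the essential suprema of $d^Tb$ and $|b|$ over each cell. Then

$$d^Tb\le\xi,\qquad|b|\le\beta,\qquad|\xi|\le\beta\le B .$$

If $\Omega$ is finite, then $\xi=d^Tb$ and $\beta=|b|$. If $\Omega$ is atomless, we can make $\mathbb E\xi$ and $\|\beta\|_2$ arbitrarily close to $\mathbb E[d^Tb]$ and $\|b\|_2$. To do so, divide the range of $b$ into $K$ Borel sets of small diameter, and cut from each preimage as many cells of probability $1/N$ as possible. The rest has probability below $K/N$ and is cut into cells arbitrarily. Then take $N$ large.

*The uniform bound.* We first prove, for both classes, that

$$r(x,b)\le1600\,\varepsilon\|b\|_\infty\qquad\text{for all }(x,b)\in Z.\tag{3.6}$$

Since $r(x,b)\le B$, we may assume that $\varepsilon\le1/1600$. Put

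$$R:=5B,\qquad V:=21B,\qquad\delta:=64\varepsilon B .$$

Lemma 3.3 gives (H1), and (3.5) gives (H2). By Lemma 3.5(1), $\xi-\mathbb E\xi=\zeta_1+\zeta_2$ for two pairings bounded by $2B$. Also $24\delta\le B$.

Lemma 3.4, with $m=2$, therefore excludes the inequality $d^Tb\le\xi-(\mathbb E\xi+23\delta)$. Since $d^Tb\le\xi$, we must have

$$\mathbb E\xi>-23\delta=-1472\,\varepsilon B .$$

Letting $\mathbb E\xi$ approach $\mathbb E[d^Tb]$ and using (3.1) proves (3.6). This gives part (1).

*The bound for gradient mappings.* Now $\varepsilon=2/\sqrt\kappa$. Since $r(x,b)\le\|b\|_2$, we may assume that $\varepsilon\le10^{-7}$. Put

$$w:=\|b\|_2+10^7\varepsilon B ,$$

and use partitions with $\|\beta\|_2\le w$. The variable $W$ of Lemma 3.5(2) satisfies $\varepsilon W\le10^{-7}w$ and $\mathbb EW\le5w$. Put

$$R:=600W,\qquad V:=10^4W,\qquad\delta:=4\cdot10^4\,\varepsilon W^2/w .$$

Then $48\delta\le W$.

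To check (H1), let $y>0$ and $|q|\le1200W$, and take $a$ from Lemma 3.3. Then $\|q-a\|_\infty\le2520\|W\|_\infty$. Since $y>0$, (3.6) gives

$$|\mathbb Eq-a|=r(y,q-a)\le1600\cdot2520\,\varepsilon\|W\|_\infty\le w .$$

Hence $|a|\le6001w$ and $|q-a|\le V$.

To check (H2), suppose that $v=c'-c$ satisfies $|v|\le3V$ and $d^Tv\ge\delta$. With $\Lambda:=3\cdot10^4\sqrt\kappa\,w$, we obtain

$$d^Tv-\frac{|v|^2}{\Lambda}\ \ge\ 2.5\cdot10^4\,\frac{\varepsilon W^2}{w}\ \ge\ 2.5\cdot10^4\,\varepsilon w\ >\ \frac\Lambda\kappa .$$

This contradicts Lemma 3.2(2).

Now put $\psi:=\xi+47\delta-\mathbb E[\xi+47\delta]$. We have $|\psi|\le2W+2\mathbb EW\le12W$. By Lemma 3.5(2), $\psi$ is a sum of four pairings bounded by $132W$, whose swaps satisfy $V^\pi\le2V$. Since $528W+48\delta\le R$, Lemma 3.4 applies with $m=4$. It excludes the inequality

$$d^Tb\le\psi-47\delta=\xi-\mathbb E[\xi+47\delta].$$

Consequently,

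$$\mathbb E\xi>-47\,\mathbb E\delta\ge-47\cdot19\cdot4\cdot10^4\,\varepsilon w .$$

Passing to the limit as before, we get

$$r(x,b)\le4\cdot10^7\big(\varepsilon\|b\|_2+10^7\varepsilon^2B\big).$$

This proves part (2). ■

### 3.4 Sharpness

For $1<\kappa<\infty$, define a safety margin by

$$g(b):=\frac{\|b-\mathbb Eb\|_\infty}{2\kappa}\ \text{ for }\mathcal M_\kappa,\qquad g(b):=\frac{\|b-\mathbb Eb\|_2}{2\sqrt\kappa}+\frac{\|b-\mathbb Eb\|_\infty}{4\kappa}\ \text{ for }\mathcal G_\kappa .$$

**Theorem 3.2** *The NCP with the mapping $z\mapsto f(z)-g(F(z))e_1$ defines a well-posed local formulation on $\mathcal C$. For every mean-zero random vector $q$, it attains the corresponding bound of Theorem 3.1 at $F=\mathrm{id}-\mathbf 1+q$, up to an absolute factor.*

**Proof.** Put $k:=L(F)/\mu(F)<\kappa$. For two points $z,z'$, let $v:=F(z)-F(z')$ and $T:=(z-z')^T\mathbb Ev$. Then $T\ge\mu(F)|z-z'|^2$, so

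$$|z-z'|\,\|v-\mathbb Ev\|_\infty\le2kT .$$

For gradient mappings, the average of the Jacobian over the segment is symmetric and positive definite. This gives $\|v\|_2^2\le L(F)T$, and hence

$$|z-z'|\,\|v-\mathbb Ev\|_2\le\sqrt k\,T .$$

In both cases, $|z-z'|\,|g(F(z))-g(F(z'))|\le\sqrt{k/\kappa}\,T$.

The modified mapping is therefore continuous and strongly monotone, and its NCP has a unique solution. Its modulus is bounded away from zero along any segment of $\mathcal C$, so the solution is continuous along the segment. Definition 2.1 holds by construction. Locality holds because whether $x$ is a solution depends only on $x$ and $F(x)$.

For $F=\mathrm{id}-\mathbf 1+q$, the solution is $x=\mathbf 1+g(q)e_1$, and $r(x,F(x))=|x-x^*|=g(q)$. Also $\|F(x)\|_p\le\|q\|_p+g(q)$. Apart from their constants, the right sides in Theorem 3.1 are thus at most $3g(q)$ and $6g(q)$, respectively. ■

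**Corollary 3.1** *For $n\ge2$, EV is the only well-posed local formulation on $\mathcal M_\infty$, and the only one on $\mathcal G_\infty$.*

**Proof.** EV has these properties by the preceding proof with $g=0$. Conversely, restrict a given formulation to the class with parameter $\kappa$, apply Theorem 3.1, and let $\kappa\to\infty$. ■

The second-moment term in Theorem 3.1(2) shows that, even for gradient mappings, a well-posed local formulation cannot ignore an event whose probability is a large multiple of $1/\kappa$.

**Corollary 3.2** *There are absolute constants $C',c'>0$ such that, under the assumptions of Theorem 3.1, every event $A$ of probability $p\ge C'/\kappa$ satisfies*

$$|s(\mathrm{id}-T1_Ae_1)|\ge c'pT\qquad\text{for all }T>0 .$$

**Proof.** Take $C\ge1600$, so that the bound in Theorem 3.1(2) holds for both classes. The EV solution is $pTe_1$. By (3.2), the returned point $x$ satisfies

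$$pT-|x|\le C\big(2|x|+T\sqrt{p/\kappa}+T/\kappa\big).$$

If $p\kappa\ge16C^2$, this gives $|x|\ge pT/(2+4C)$. ■

Nonlinear mappings were needed only in Lemma 3.1. For risk-adjusted complementarity models, affine data suffice and no continuity assumption is needed.

**Corollary 3.3** *Let $n\ge2$ and $1<\kappa<\infty$. Let $\mathcal R(x,b)\in\Re^n$ depend only on $x$ and the distribution of $b$, with $\mathcal R(x,b)=b$ for constant $b$. Suppose that*

$$0\le x\perp\mathcal R(x,F(x))\ge0$$

*has exactly one solution for every affine $F\in\mathcal C$. Then that solution satisfies the corresponding bound of Theorem 3.1.*

**Proof.** Put $Z:=\{(x,b)\mid0\le x\perp\mathcal R(x,b)\ge0\}$. Then (3.3) holds for affine mappings, as do the two properties of $Z$ stated after it. The proof of Theorem 3.1 uses nothing else from that point on. ■

**Remark 3.1** The assumptions cannot simply be dropped. For $n=1$, replacing $F(x)$ by a fixed quantile gives a well-posed local formulation on $\mathcal M_\infty$. Without Definition 2.1(2), one may reweight the scenarios. Without locality, one may average the solutions of the individual scenarios. Without continuity, one may take the lexicographically least minimizer of (1.2) with $\phi_1$, which exists by the bounded level sets of [8, Theorem 3.1].

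### 3.5 Comparison with the ERM Formulation

**Corollary 3.4** *Let $n\ge2$, let $\Omega$ have more than one point, and let $\phi\ge0$ be a continuous restricted NCP function. For all sufficiently large $\kappa$, no well-posed local formulation on $\mathcal M_\kappa$ or $\mathcal G_\kappa$ always returns a minimizer of (1.2).*

**Proof.** Take a nonzero mean-zero random variable $\zeta$. Choose $\eta>0$ so small that $\phi(2,\eta)<\mathbb E[\phi(1,\zeta)]$. Define $M$ by (3.4) with $d=e_1$, $v=\eta e_1-\zeta e_2$ and $m=\eta/2$. Then

$$F(z):=\zeta e_2+M(z-\mathbf 1)$$

belongs to $\mathcal G_\infty$, and its EV solution is $\mathbf 1$. Since $F(\mathbf 1+e_1)=\eta e_1$, we have $\theta(\mathbf 1+e_1)<\theta(\mathbf 1)$. By continuity, some neighborhood of $\mathbf 1$ contains no minimizer of $\theta$.

However, Theorem 3.1 and (3.2) show that $x=s(F)$ satisfies

$$\mu(F)|x-\mathbf 1|\le\frac{2C}{\sqrt\kappa}\big(\|\zeta\|_\infty+L(F)|x-\mathbf 1|\big),$$

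with $C\ge1600$. For large $\kappa$, this puts $x$ in that neighborhood. ■

There is no conflict with the convex ERM models of [1], which concern affine data. The next example exhibits a jump that no choice among minimizers can remove.

**Example 3.1** Let $\omega=\pm1$ with equal probabilities. For $t\in[1,2]$, put

$$F_t(x,\omega):=\begin{pmatrix}(x_1-t)/4\\ 12(x_2-2)+\omega\sin\pi x_1\end{pmatrix}.$$

Since $3>\pi^2/4$, this is a segment in $\mathcal M_\infty$. The EV solution is $(t,2)$. For $t=1$ and $t=2$ it solves (1.1), so it is also the unique ERM solution.

For all $t\in[1,2]$, we have $\theta(1,2)=\phi(1,(1-t)/4)$. This is at most $1/4$ for $\phi_1,\phi_2,\phi_3,\phi_{\min}$, and at most $0.08$ for $\phi_{\rm FB}$.

Now let $x_1=3/2$. If $x_2\le2$, the second component of $F_t$ is at most $-1$ in one scenario. If $x_2\ge2$, it is at least $1$ in one scenario. Thus $\theta(x)\ge1/2$ for the first four functions, and $\theta(x)\ge(2-\sqrt2)^2/2>0.17$ for $\phi_{\rm FB}$.

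No minimizer lies on the line $x_1=3/2$, which separates the two end solutions. Hence none of the five functions admits a continuous path of ERM solutions.

## 4 Lower-Level Formulations for SMPEC

Let a formulation $s$ describe the lower-level response to a scalar upper-level decision:

$$\begin{aligned}\min\quad&u(t,y)\\ \text{s.t.}\quad&t\in[0,1],\quad y=s((1-t)F+tG).\end{aligned}\tag{4.1}$$

Here the lower-level formulation is a constraint, whereas [8] adds the residual to the objective as a penalty.

**Theorem 4.1** *Let $n\ge2$, and let $s$ be a local formulation on $\mathcal C$. The following are equivalent.*

(1) *Problem (4.1) has a solution for all $F,G\in\mathcal C$ and all bounded continuous $u$.*

(2) *The formulation $s$ is well posed.*

*For $\kappa<\infty$, either condition implies the corresponding bound of Theorem 3.1. For $\kappa=\infty$, they hold if and only if $s$ is the EV formulation.*

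**Proof.** Let $\Gamma$ be the feasible set of (4.1). Under (2), $\Gamma$ is compact, so (1) holds.

Conversely, assume (1). If $\Gamma$ were unbounded, $u(t,y)=1/(1+|y|)$ would have no minimizer on it. If a point $p$ of its closure were not in $\Gamma$, the same would be true of $u(t,y)=\min(1,|(t,y)-p|)$. Thus $\Gamma$ is compact. A function with compact graph is continuous, so (2) holds.

The remaining statements follow from Theorem 3.1 and Corollary 3.1. ■

## 5 Conclusions

For strongly monotone SNCP with bounded noise and at least two variables, we have determined, up to absolute constants, how far a well-posed local formulation can depart from the EV formulation. The possible EV residual is of order $B/\kappa$ in general, and of order $\sigma/\sqrt\kappa+B/\kappa$ for gradient mappings. A suitable restricted NCP function secures bounded level sets and error bounds for ERM, but no continuous one also secures a unique, continuously varying solution at all condition numbers. A model that responds more strongly to risk must give up one of the properties in Section 2 or restrict the class of problems further.
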